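# Completeness of Graph Neural Networks under Random Edge Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing networks cannot separate graphs that the Weisfeiler–Leman test confuses. One remedy is to average the network over randomly perturbed copies of the input. Whether perturbing the topology alone can separate all graphs has remained open: known completeness results use port numbers, random node features, or the reconstruction conjecture. We answer this question for noise that both adds and deletes edges. For all sufficiently large $n$ and all nondegenerate noise rates, four rounds of message passing on the noisy graph determine, in distribution, the original $n$-vertex graph up to isomorphism. Consequently, the expected output of a four-layer network of polynomial width is a complete graph invariant for almost every choice of weights. At fixed rates, the worst-case number of runs is $n^{\Theta(n)}$. No choice of rates makes it subexponential, but one run separates any two graphs at edit distance at least $Cn\log n$.

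## I. Introduction

Graphs describe molecules, programs and social ties, and message-passing neural networks (MPNNs) are the standard tool for classifying them. A model can learn a labeling only if it separates graphs with different labels. It is called *complete* if it separates every two non-isomorphic graphs.

MPNNs are not complete. They are bounded by the Weisfeiler–Leman (WL) test [1], [2], which confuses all regular graphs of a given size and degree. No fixed level of the WL hierarchy is complete either [3]. Random node features restore completeness by acting as identifiers [4].

Another approach leaves the nodes anonymous, perturbs the topology, and combines several runs of the same network. DropGNN [5] deletes random nodes. It goes beyond the WL test, but its completeness theorem requires port numbers. Reconstruction networks [6] are complete under the reconstruction conjecture. Deleting or marking a bounded number of nodes or edges stays within a fixed level of the WL hierarchy [7], [8]. These results leave a basic question unanswered: *can random perturbation of the topology, by itself, make message passing complete?*

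We prove that it can, for independent edge additions and deletions at arbitrarily small positive rates. The difficulty is one of scale. At fixed rates the WL test identifies the noisy graph with high probability, but it fails with probability at least $e^{-O(n)}$, for example when the noise creates an isolated hexagon. Meanwhile, the noisy versions of two non-isomorphic graphs can be within total variation distance $n^{-\Omega(n)}$ once labels are removed. The entire difference between two inputs could therefore lie on outcomes that the network cannot tell apart. We rule this out by showing that the difference of likelihood ratios is a sparse homogeneous polynomial, and that such a polynomial cannot vanish on all identifiable graphs.

Our contributions are the following.

- We prove unconditional completeness with four rounds of message passing. It holds for all $n$ above an absolute constant and all nondegenerate addition and deletion rates.
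- We show that one scalar, the expected output of a polynomial-width network with generic weights, is a complete invariant.
- We determine the worst-case number of runs at fixed rates to be $n^{\Theta(n)}$. We also prove an exponential lower bound for all rates, and a single-run guarantee for distant graphs.

Section II discusses earlier work. Section III proves completeness, Section IV evaluates the number of runs, and Section V concludes.

## II. Related Work

Two lines of research are relevant: the expressive power of randomized networks, and the recovery of discrete objects from noisy copies.

### A. Expressive Power through Randomization

The closest work is that of Papp et al. [5] and Cotta et al. [6], described above. Nerem et al. [9] study which graphs can be distinguished statistically when nodes receive random colors. In our setting all nodes start in the same state. Random edge deletion [10] and random addition with deletion [11] are used as regularizers. We use the edge-flip smoothing model from certified robustness, with equal rates as in [12] or unequal rates as in [13].

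### B. Random Graphs and Recovery from Noise

Color refinement identifies almost every graph [14], and also a random perturbation of any graph with high probability [15], [16]. These theorems concern the perturbed graph and do not recover the original. Lemma 1 below is a variant that tolerates $n^{1.1}$ further adversarial edits.

Two of our steps adapt known tools from population recovery, where the noisy sample is fully observed. Isolating one of $k$ strings with $\log_2 k$ coordinates is the partial identification argument of [17], which is close in spirit to Müller's theorem on edge reconstruction [18]. Our quantitative bound uses the split into near and far strings and the downward-closed families of [19], [20], together with complex analysis as in [21], [22]. The main new step is Lemma 3, which moves a difference in probability onto a graph that message passing can identify.

## III. Completeness for Graph Classification

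### A. Notation and Message-Passing Model

Let $N=\binom n2$. We identify a simple graph on $[n]$ with its edge set and with its vector in $\{0,1\}^N$. We write $d(x,z)$ for Hamming distance, $x\oplus z$ for symmetric difference, and $\pi x$ for the relabeling of $x$ by a permutation $\pi$. The *row distance* of distinct vertices $u,v$ in $z$ is

$$\rho_z(u,v)=|\{w\notin\{u,v\}: z_{uw}\ne z_{vw}\}|.$$

The WL colors start from a constant $c_0$ and are updated by

$$c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(u):u\sim v\}\!\}\big).$$

Let $W_t(z)$ be the multiset of colors $c_t$ in $z$. The output of any $t$-layer MPNN with an invariant readout is a function of $W_t(z)$ [1], [2]. We call $z$ *identified* if every graph $z'$ with $W_4(z')=W_4(z)$ is isomorphic to $z$.

### B. Noise Model

The noisy graph $\widetilde G$ is obtained from $G$ by adding each non-edge with probability $p$ and deleting each edge with probability $q$, independently. The network sees only $\widetilde G$ and is not told which pairs changed. The law of a noisy copy of $x$ is

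$$P_x(z)=\prod_e K(x_e,z_e),\qquad K=\begin{pmatrix}1-p&p\\ q&1-q\end{pmatrix}.$$

The rates are *nondegenerate* if $0<p,q<1$ and $p+q\ne1$. When $p+q=1$, the output is independent of the input. For nondegenerate rates, $K$ is invertible and

$$\sum_z\sqrt{P_x(z)P_{x'}(z)}=\beta^{d(x,x')},\qquad \beta=\sqrt{(1-p)q}+\sqrt{p(1-q)}\in(0,1).\tag{1}$$

Let $\delta_T(G,H)$ be the total variation distance between the laws of $W_T(\widetilde G)$ and $W_T(\widetilde H)$. Throughout, $C$ denotes a positive constant that depends only on $p,q$ and may change between occurrences.

### C. Achieving Completeness with Random Edge Flips

**Theorem 1.** *There is an absolute constant $n_0$ such that, for all nondegenerate $p,q$ and all non-isomorphic graphs $G,H$ on $n\ge n_0$ vertices,*

$$\delta_4(G,H)\ge n^{-Cn}>0.$$

*Proof.* If $G$ and $H$ have different numbers of edges, their expected noisy edge counts differ by at least $|1-p-q|$. Since $W_4$ determines the edge count, $\delta_4\ge|1-p-q|/N$. We may therefore assume that both have $m$ edges.

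For a uniform permutation $\pi$, put

$$a(x)=\Pr[\pi G=x]-\Pr[\pi H=x],\qquad \Delta(z)=\sum_x a(x)P_x(z).$$

The support $X$ of $a$ has at most $k:=2\cdot n!$ elements, each with $m$ edges. Also $|a(x)|\le1$ and $a(G)\ge1/k$. The function $\Delta$ is constant on isomorphism classes, and the class of an identified graph is a whole level set of $W_4$. Hence

$$\delta_4(G,H)\ge\frac12\sum_{z\text{ identified}}|\Delta(z)|.\tag{2}$$

We first establish four lemmas, and then use them to bound this sum.

For $0<\eta\le1/2$, call a graph $z_0$ *$\eta$-good* if:

- (a) $\rho_{z_0}(u,v)\ge\eta n/2$ for all $u\ne v$;
- (b) in every $z$ with $d(z,z_0)\le n^{1.1}$, fewer than $n^{0.9}$ vertices share their color $c_2$ with another vertex.

**Lemma 1.** *Fix $\eta$.*

1. *A graph with independent bits whose means lie in $[\eta,1-\eta]$ is $\eta$-good with probability $1-o(1)$, uniformly in the means.*
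2. *If $z_0$ is $\eta$-good, $d(z,z_0)\le n^{1.1}$, and all row distances of $z$ are at least $n^{0.9}$, then $z$ is identified.*

*Proof.* Let $z_0$ be the random graph. Each row distance is a sum of $n-2$ independent indicators with means at least $\eta$. Hoeffding's inequality and a union bound give (a).

For (b), we first show that every nearby graph has many distinct degrees. The difference of two degrees in $z_0$ is a sum of bounded independent terms with total variance $\Omega(n)$. By the Berry–Esseen theorem, its absolute value is at most $2n^{1/8}$ with probability $O(n^{-3/8})$. By Markov's inequality, with probability $1-o(1)$ at most $n^{5/3}$ ordered pairs of distinct vertices have degrees this close.

Suppose this event holds and $d(z,z_0)\le n^{1.1}$. At least $n/2$ vertices change degree by at most $n^{1/8}$. If $z$ had fewer than $r=\lceil n^{1/4}\rceil$ distinct degrees, then by Cauchy–Schwarz these vertices would contain at least $n^{7/4}/4-n>n^{5/3}$ ordered pairs with equal degree in $z$. The degrees of each such pair in $z_0$ are within $2n^{1/8}$, a contradiction. So $z$ has vertices $w_1,\dots,w_r$ of distinct degrees. Let $V_j$ be the degree class of $w_j$.

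If $z$ violates (b), it has at least $n^{0.9}/3$ disjoint pairs of vertices with equal $c_2$. Discard the pairs that meet $\{w_1,\dots,w_r\}$ and keep $s=\lceil n^{0.9}/4\rceil$ pairs $(u_i,v_i)$. They satisfy

$$\sum_{w\in V_j}z_{u_iw}=\sum_{w\in V_j}z_{v_iw}\qquad(i\le s,\ j\le r),\tag{3}$$

where $z_{vv}=0$.

Now fix in advance the set $F=z\oplus z_0$, the disjoint sets $V_j$, the vertices $w_j\in V_j$, and the pairs. There are $\exp(O(n^{1.1}\log n))$ choices. For each choice, $z=z_0\oplus F$ has independent bits with means in $[\eta,1-\eta]$. Condition on all bits other than the $rs$ bits $z_{u_iw_j}$. Each equation in (3) contains exactly one remaining bit, and different equations contain different bits. Thus (3) has probability at most $(1-\eta)^{rs}=\exp(-\Omega(n^{1.15}))$. A union bound proves (b).

For part 2, take $u\ne v$. Some vertex with a unique color $c_2$ is adjacent to exactly one of them, so $c_3(u)\ne c_3(v)$. The colors $c_3$ therefore name the vertices uniquely, and $W_4(z)$ lists every name together with the names of its neighbors. This determines $z$ up to isomorphism. ∎

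**Lemma 2.** *For every graph $z_0$, set $S$ of coordinates, and $\alpha\in\{0,1\}^S$, some $z_1$ that agrees with $z_0$ outside $S$ satisfies*

$$|\Delta(z_1)|\ge C^{-|S|}\Big|\sum_{x:\,x_S=\alpha}a(x)P_x(z_0)\Big|.$$

*Proof.* Since $K$ is invertible, each function $b\mapsto\mathbf 1[b=\alpha_e]\,K(b,(z_0)_e)$ is a linear combination of $K(b,0)$ and $K(b,1)$ with bounded coefficients. Expanding the product over $e\in S$ writes the sum as a combination of values $\Delta(z_1)$, with total absolute coefficient at most $C^{|S|}$. ∎

Lemma 2 will give a graph near $z_0$ on which $\Delta$ is nonzero. That graph may have equal rows, so it need not be identified. The next lemma separates rows while keeping $\Delta$ nonzero. A *couple* is a pair of coordinates, and it is *split* in $z$ if its two bits differ.

**Lemma 3.** *Let $M,t\ge1$ be integers. Take $M$ families, each consisting of $3t\binom{2M+1}{3}$ couples, with no coordinate used twice. Let $J$ be the set of coordinates used. For every $z$ there is a $z'$ that splits at least $t$ couples in every family and satisfies*

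$$d(z,z')\le2|J|,\qquad|\Delta(z')|\ge(CN)^{-4|J|}|\Delta(z)|.$$

*Proof.* Let $r_b=K(1,b)/K(0,b)$. The likelihood ratios $r_0,r_1$ are positive and distinct. Define $y(z)_e=r_{z_e}$, and call the vectors $y(z)$ *grid points*. Then

$$\Delta(z)=P_\emptyset(z)\,Q(y(z)),\qquad Q(y)=\sum_xa(x)\prod_{e\in x}y_e.$$

The polynomial $Q$ is affine in each variable and homogeneous of degree $m$. Changing one bit changes $P_\emptyset$ by a factor of at most $C$, so it suffices to prove the bound for $Q$.

*Step 1: take a homogeneous part.* Write $Q=\sum_{i=0}^{|J|}Q_i$, where $Q_i$ collects the monomials of degree $i$ in the variables of $J$. Choose $j$ with

$$|Q_j(y(z))|\ge|Q(y(z))|/(|J|+1).$$

Fix the variables outside $J$ at their values in $y(z)$. This turns $Q_j$ into a homogeneous polynomial $U$ of degree $j$ in the variables of $J$.

*Step 2: give each couple a scale.* In each family, assign $3t$ couples to each three-element subset $\Lambda$ of $\{1,\dots,2M+1\}$. As a function of one couple, $U$ has the form

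$$\varphi(y,y')=A_0+A_1y+A_2y'+A_3yy'.$$

Consider the two quadratics in $\lambda$

$$\begin{aligned}\varphi(\lambda r_0,\lambda r_1)&=A_0+\lambda(A_1r_0+A_2r_1)+\lambda^2A_3r_0r_1,\\ \varphi(\lambda r_1,\lambda r_0)&=A_0+\lambda(A_1r_1+A_2r_0)+\lambda^2A_3r_0r_1.\end{aligned}$$

By Lagrange interpolation, their coefficients are at most $O(M^2)$ times the largest of their six absolute values at $\lambda\in\Lambda$. Since $r_0r_1\ne0$ and $r_0^2\ne r_1^2$, the same bound holds for $A_0,\dots,A_3$ up to a factor $C$.

We can therefore move the couple from its grid value to $\lambda(r_0,r_1)$ or $\lambda(r_1,r_0)$, for some $\lambda$ in its assigned set, while reducing $|U|$ by a factor of at most $CM^2$. Call $\lambda$ the *scale* of the couple. Do this for all couples in turn, and let $y^*$ be the resulting point.

*Step 3: find a common scale.* Call a scale *popular* in a family if at least $t$ couples of that family have it. Every three-element set of scales contains a popular one, because $3t$ couples were assigned to that set. So each family has at most two unpopular scales. Among the $2M+1$ scales, some $\lambda$ is popular in all $M$ families.

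By homogeneity, $U(y^*/\lambda)=\lambda^{-j}U(y^*)$, which loses a factor of at most $(3M)^{|J|}$. In $y^*/\lambda$, every couple of scale $\lambda$ equals $(r_0,r_1)$ or $(r_1,r_0)$. Every other coordinate lies in $[0,CM]$. Since $U$ is affine in it, it can be moved to $r_0$ or $r_1$ at a loss of at most $CM$.

We obtain a graph $z''$ that agrees with $z$ outside $J$, splits at least $t$ couples in every family, and satisfies

$$|Q_j(y(z''))|\ge(CM)^{-3|J|}|Q(y(z))|.$$

*Step 4: return to $Q$ without changing $J$.* Let $E=\sum_{e\notin J}y_e\,\partial/\partial y_e$. Homogeneity of $Q$ gives $EQ_i=(m-i)Q_i$, and hence

$$Q_j=\prod_{\substack{0\le i\le|J|\\ i\ne j}}\frac{E-(m-i)}{i-j}\;Q.\tag{4}$$

Each factor preserves the property of being affine in every variable. For a polynomial with this property, the derivative in $y_e$ is the difference of its values at $y_e=r_1$ and $y_e=r_0$, divided by $r_1-r_0$. So the result of applying one factor, evaluated at a grid point, is a combination of values at grid points that differ from it in at most one coordinate outside $J$. The total absolute coefficient is at most $CN$.

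There are $|J|$ factors in (4). Thus some $z'$ agrees with $z''$ on $J$, differs from it in at most $|J|$ other coordinates, and satisfies

$$|Q(y(z'))|\ge(CN)^{-|J|}|Q_j(y(z''))|.$$

Since $M\le N$, the lemma follows. ∎

**Lemma 4.** *Fix $\eta$ and $B>0$, and let $n$ be sufficiently large in terms of $\eta$ and $B$ only. If $z_0$ is $\eta$-good and $d(z_1,z_0)\le Bn\log_2n$, then some identified graph $z_2$ satisfies*

$$d(z_2,z_1)\le n^{0.95},\qquad|\Delta(z_2)|\ge e^{-Cn}|\Delta(z_1)|.$$

*Proof.* Call a vertex *heavy* if it meets more than $\eta n/32$ pairs of $z_0\oplus z_1$, and *light* otherwise. There are at most $(64B/\eta)\log_2n$ heavy vertices. Call two vertices *close* if their row distance in $z_1$ is less than $\eta n/8$.

Two light vertices have row distance at least $7\eta n/16$ in $z_1$, so they are not close. Nor can they both be close to the same heavy vertex, since their row distance would then be at most $\eta n/4+1$. The number $M$ of close pairs is therefore $O(\log^2n)$.

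Put $t=\lceil n^{0.9}\rceil$. For each close pair $\{u,v\}$, choose $3t\binom{2M+1}3$ vertices $w$ and form the family of couples $(uw,vw)$. Choose these vertices outside all close pairs, and use each only once. This is possible because the total number needed is $O(n^{0.9}\log^8n)$.

Apply Lemma 3 to $z_1$ to obtain $z_2$, or take $z_2=z_1$ if $M=0$. For large $n$ we have $2|J|\le n^{0.95}$, which gives both inequalities.

In $z_2$, each close pair has row distance at least $t$. Every other pair has row distance at least $\eta n/8-n^{0.95}\ge t$. Also $d(z_2,z_0)\le n^{1.1}$. By Lemma 1, $z_2$ is identified. ∎

*Positivity of the sum in (2).* By Lemma 1, a $1/2$-good graph $z_0$ exists for all large $n$. Starting from $X$, repeatedly choose a coordinate that is not constant on the current set and keep the smaller side. This yields a set $S$ of at most $\log_2k\le n\log_2n$ coordinates, and an element $x^*$ that is the only member of $X$ with its pattern on $S$.

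For this pattern, the sum in Lemma 2 is $a(x^*)P_{x^*}(z_0)\ne0$. So $\Delta(z_1)\ne0$ for some $z_1$ with $d(z_1,z_0)\le n\log_2n$. Lemma 4, with $\eta=1/2$ and $B=1$, gives an identified $z_2$ with $\Delta(z_2)\ne0$. Hence $\delta_4(G,H)>0$ for all $n$ above an absolute constant $n_0$.

*The quantitative bound.* By positivity, any finite number of values $n\ge n_0$ can be absorbed into $C$. We may thus take $n$ large in terms of $p,q$. Set

$$\eta=\min(p,q,1-p,1-q),\qquad R=\min(2,1/\beta),\qquad\varepsilon=(R-1)/2.$$

Draw $z_0$ from $P_G$ and put $w(x)=a(x)P_x(z_0)/P_G(z_0)$. By (1), the expectation of $\sum_{x\in X}(|w(x)|R^{d(x,G)})^{1/2}$ is at most $k$. By Markov's inequality, with probability at least $3/4$ this sum is at most $4k$, and then

$$\sum_{x\in X}|w(x)|R^{d(x,G)}\le16k^2.\tag{5}$$

Let $Z$ be the set of $\eta$-good graphs $z_0$ that satisfy (5). By Lemma 1, $P_G(Z)\ge1/2$. Fix $z_0\in Z$ and define

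$$h(\lambda)=\sum_xw(x)\lambda^{d(x,G)}=\sum_S\mu(S)(\lambda-1)^{|S|},\qquad\mu(S)=\sum_{x:\,S\subseteq x\oplus G}w(x).$$

We have $h(0)=a(G)\ge1/k$, and $|h|\le16k^2$ on the circle $|\lambda|=R$.

Consider the domain $\{|\lambda|<R,\ |\lambda-1|>\varepsilon\}$. Let $\tau\in(0,1)$ be the harmonic measure of its inner circle seen from $0$. It depends only on $p,q$. Since $\log|h|$ is subharmonic,

$$\frac1k\le\Big(\max_{|\lambda-1|=\varepsilon}|h(\lambda)|\Big)^{\tau}(16k^2)^{1-\tau}.$$

It follows that $\sum_S|\mu(S)|\varepsilon^{|S|}\ge k^{-C_1}$ for some $C_1=C_1(p,q)$.

For an integer $\ell$, let $\mathcal D$ consist of all subsets of the sets $x\oplus G$ with $x\in X$ and $d(x,G)\le\ell$. This family does not depend on $z_0$, and $|\mathcal D|\le k2^\ell$. By (5),

$$\sum_{S\notin\mathcal D}|\mu(S)|\varepsilon^{|S|}\le\sum_{d(x,G)>\ell}|w(x)|(1+\varepsilon)^{d(x,G)}\le16k^2\Big(\frac{1+\varepsilon}{R}\Big)^{\ell}.$$

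Choose $\ell=\lceil C_2\log k\rceil$, with $C_2=C_2(p,q)$ so large that the right side is at most $k^{-C_1}/2$. Then $|\mathcal D|\le k^C$, and some $S\in\mathcal D$ has $|\mu(S)|\ge k^{-C}$.

Apply Lemma 2 with the pattern opposite to $G$ on $S$. It gives $z_1$ with $z_1\oplus z_0\in\mathcal D$ and $|\Delta(z_1)|\ge k^{-C}P_G(z_0)$. Since $\ell\le Cn\log_2 n$, Lemma 4 gives an identified $z_2$ within distance $n^{0.95}$ of $z_1$ such that

$$|\Delta(z_2)|\ge k^{-C}P_G(z_0).$$

A given $z_2$ arises from at most $|\mathcal D|(N+1)^{n^{0.95}}\le k^C$ graphs $z_0$. Summing over $z_0\in Z$ and using (2), we obtain $\delta_4(G,H)\ge k^{-C}\ge n^{-Cn}$. This proves Theorem 1. ∎

We next turn the theorem into a statement about a concrete network. Let $h_0(v)=1$ and

$$h_{t+1}(v)=\phi_t\Big(h_t(v),\sum_{u\sim v}h_t(u)\Big)\quad(0\le t\le3),\qquad f_\theta(z)=\psi\Big(\sum_vh_4(v)\Big).$$

Here $\phi_t$ and $\psi$ are two-layer perceptrons with sigmoid units, $\psi$ has one output, and $\theta$ collects all weights and biases.

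**Corollary 1.** *Let $n\ge n_0$ and let the rates be nondegenerate. There is a width $O(n^2)$ for which, for Lebesgue-almost every $\theta$, the number $F_\theta(G)=\mathbb E f_\theta(\widetilde G)$ determines the $n$-vertex graph $G$ up to isomorphism.*

*Proof.* We use analyticity in the weights, as in [23]. Fix non-isomorphic $G,H$. By Theorem 1, some value $W_4(z^*)$ has different probabilities under $\widetilde G$ and $\widetilde H$.

First replace the sigmoids by threshold units. Let $h_t(v)$ consist of a constant $1$ and the indicators of the at most $n$ colors $c_t$ that occur in $z^*$. A vertex has a given color $c_{t+1}$ of $z^*$ exactly when the input to $\phi_t$ equals a particular integer vector. The constant coordinate counts all neighbors, which excludes neighbors of other colors. Each such equality is a conjunction of comparisons with half-integers, and $O(n^2)$ comparisons serve all colors. The readout can test whether $W_4(z)=W_4(z^*)$ in the same way.

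All thresholds can be taken at half-integers. As these weights are scaled to infinity, the sigmoid network therefore converges to this test on every graph. So the real-analytic function $\theta\mapsto F_\theta(G)-F_\theta(H)$ is not identically zero, and its zero set has measure zero. There are finitely many pairs $G,H$. ∎

In particular, every isomorphism-invariant labeling of $n$-vertex graphs is a function of the single number $F_\theta(G)$.

Algorithm 1 recovers the graph from finitely many runs by the minimum-distance method [24]. For non-isomorphic graphs $A,B$, let $\mathcal T_{A,B}$ be the set of values of $W_4$ that are more likely under $\widetilde A$ than under $\widetilde B$. Its probabilities under the two laws differ by $\delta_4(A,B)$.

> **Algorithm 1: Recovery from noisy runs**
>
> **Input:** independent runs on an unknown $n$-vertex graph $G$, the rates $p,q$, and the bound $\delta=n^{-Cn}$ of Theorem 1.
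>
> 1. Record $W_4(\widetilde G)$ in $s=\lceil10N/\delta^2\rceil$ runs.
> 2. Compute the empirical frequency of each set $\mathcal T_{A,B}$.
> 3. Return a graph whose probabilities for all these sets are within $\delta/3$ of the frequencies. Abstain if there is none.

By Hoeffding's inequality, $G$ meets the condition in step 3 except with probability $2\cdot4^Ne^{-2s\delta^2/9}=o(1)$. When it does, no graph $A\not\cong G$ meets the condition, because of the set $\mathcal T_{A,G}$. Thus $n^{O(n)}$ runs suffice. We make no claim of computational efficiency.

## IV. Evaluation of the Number of Runs

We first construct two hard families, then derive lower bounds from them, and finally treat distant graphs.

### A. Hard Instances

Both families use the parity twist of [3]. For $m\ge3$ and $b\in\{0,1\}^m$, let $Y_b$ have vertices $(i,\alpha)\in\mathbb Z_m\times\{0,1\}$. *Link $i$* consists of the four pairs $\{(i,\alpha),(i+1,\alpha')\}$. Such a pair is an edge when $\alpha\oplus\alpha'=b_i$. Then $Y_b$ consists of two $m$-cycles if $b$ has even parity, and of one $2m$-cycle otherwise.

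The graph $Y'_b$ has $26m$ vertices. It keeps the vertices of $Y_b$ as pairwise non-adjacent *terminals*. For each pair in each link, it has a *block* of six new vertices, all joined to both terminals of that pair. The block induces a hexagon if the pair is an edge of $Y_b$, and two triangles otherwise.

Swapping $(i,0)$ and $(i,1)$, together with their blocks, flips $b_{i-1}$ and $b_i$. So the isomorphism type of $Y'_b$ depends only on the parity of $b$. The two types differ: the terminals are the vertices of degree 24, and the hexagons left after removing them recover $Y_b$.

### B. Results

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $p,q\in[0,1]$, some non-isomorphic $n$-vertex graphs $G,H$ satisfy $\delta_T(G,H)\le e^{-cn}$ for every $T$. If $p_*=\min(p,1-p)\ge200/n$, they can be chosen so that*

$$\delta_T(G,H)\le n\Big(\frac{66}{np_*}\Big)^{\lfloor n/2\rfloor/2}.\tag{6}$$

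*Proof.* We pad with isolated vertices where necessary.

*Case 1: $p_*\ge200/n$.* Let $m=\lfloor n/2\rfloor$, and let $G,H$ be the two types of $Y_b$. We bound the distance between the randomly relabeled noisy graphs, which in turn bounds $\delta_T$.

It suffices to treat the rates $(p_*,0)$. Indeed, following that noise by noise with addition rate $(p-p_*(1-q))/(1-p_*)\in[0,1]$ and deletion rate $q$ produces the rates $(p,q)$, and further noise cannot increase total variation.

For $x\in\{G,H\}$, put $\alpha_x(F)=\Pr[F\subseteq\pi x]$. Relative to the Erdős–Rényi law with edge probability $p_*$, the relabeled noisy graph has likelihood ratio

$$L_x(z)=\mathbb E_\pi\prod_{e\in\pi x}\frac{z_e}{p_*}=\sum_F\alpha_x(F)\prod_{e\in F}\Big(\frac{z_e}{p_*}-1\Big).$$

The products on the right are orthogonal, with second moments at most $p_*^{-|F|}$.

If $|F|<m$, then $\alpha_G(F)=\alpha_H(F)$. To see this, fix the relabeling and choose $b$ uniformly among vectors of the required parity. The set $F$ meets fewer than $m$ links, and the bits of those links are uniform under either parity.

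Now let $|F|=j\ge m$ and $\alpha_x(F)>0$. Then $F$ has at most two cycles, so its spanning forest has $j'\ge j-2\ge n/3$ edges. In a bijection that embeds $F$ in $x$, the $n-j'$ roots have at most $n!/j'!$ placements, and each further vertex has at most two. Thus

$$\alpha_x(F)\le2^{j'}/j'!\le(6e/n)^{j-2}.$$

Since $\sum_{|F|=j}\alpha_x(F)=\binom{2m}j$, we get

$$\mathbb E(L_G-L_H)^2\le2n^2\sum_{j\ge m}\binom{2m}j\Big(\frac{6e}{np_*}\Big)^j\le2n^2\Big(\frac{24e}{np_*}\Big)^m.$$

Cauchy–Schwarz gives (6), which is at most $e^{-cn}$.

*Case 2: $p<200/n$.* Let $m=\lfloor n/26\rfloor$, and let $G,H$ be the two types of $Y'_b$. Choose $b$ uniformly among vectors of the required parity. Call a vertex pair *inner* if it lies within one block, and *outer* otherwise. Outer pairs do not depend on $b$. We condition on their noisy values.

Call a link *clean* if the noise changed no outer pair that meets its four blocks. For a clean link, the two noiseless patterns of its inner pairs give the same $W_T$, whatever happens in the other links. Indeed, under both patterns each block is 2-regular, and every outside vertex is adjacent to all of the block or to none of it. By induction, the colors are constant on each of these blocks and agree in the two graphs.

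For each clean link, merge these two patterns into one outcome. Let $\nu_{i,b_i}$ be the law of the inner outcome of link $i$ after merging. The outcomes are independent given $b$, and they determine $W_T$. The difference between their even and odd mixtures is $2^{1-m}\bigotimes_i(\nu_{i,0}-\nu_{i,1})$. Therefore the conditional total variation distance is at most

$$\prod_{i}\operatorname{TV}(\nu_{i,0},\nu_{i,1}).\tag{7}$$

A link has 24 inner edges and 36 inner non-edges. If $q>1/2$, the empty outcome has probability at least $2^{-60}$ under both laws. Every factor in (7) is then at most $1-2^{-60}$, and we are done.

If $q\le1/2$, the merged outcome gives the same bound for every clean link. A link is clean with probability at least $(1-q)^{48}(1-p)^{24n}$, which is bounded below by a positive absolute constant.

Changing one outer bit changes the number of clean links by at most two. The Doob martingale of this number thus has increments at most $2$ in absolute value, and total conditional variance at most $v=4(pN+48m)=O(n)$. Freedman's inequality [25] bounds the probability of a downward deviation $s$ by $\exp(-s^2/(2v+4s))$. Hence there are $\Omega(n)$ clean links except with probability $e^{-\Omega(n)}$. Averaging (7) over the outer bits finishes this case.

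*Case 3: $p>1-200/n$.* Complementing the noisy graph changes the rates to $(1-p,1-q)$. The values of $W_T$ on a graph and on its complement determine each other, by induction on $T$. So Case 2 applies. ∎

The laws of $s$ independent runs on $G$ and on $H$ are at distance at most $s\,\delta_T(G,H)$. Recovering every graph with probability $2/3$ therefore takes $e^{\Omega(n)}$ runs at any depth and any rates. At fixed nondegenerate rates, (6) raises this to $n^{\Omega(n)}$. Together with Algorithm 1, this shows that **the worst-case number of runs is $n^{\Theta(n)}$ at every depth $T\ge4$.**

Distant graphs are much easier to separate.

**Theorem 3.** *Fix nondegenerate rates. If $\min_\pi d(G,\pi H)\ge n\ln n/\ln(1/\beta)$, then $\delta_4(G,H)=1-o(1)$, uniformly over such pairs.*

*Proof.* Let $\bar P_G=\mathbb E_\pi P_{\pi G}$, and define $\bar P_H$ likewise. By (1),

$$1-\operatorname{TV}(\bar P_G,\bar P_H)\le\sum_z\sqrt{\bar P_G(z)\bar P_H(z)}\le\frac1{n!}\sum_{\pi,\pi'}\beta^{d(\pi G,\pi'H)}\le\frac{n!}{n^n}.$$

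By Lemma 1, both noisy graphs are identified with probability $1-o(1)$. Inequality (2), which does not require equal edge counts, completes the proof. ∎

## V. Conclusion

Independent additions and deletions of edges make four rounds of anonymous message passing complete on all sufficiently large graphs. At fixed rates, exact recovery takes $n^{\Theta(n)}$ runs in the worst case, while one run separates any given pair at edit distance at least $Cn\log n$.

Two questions remain. Our threshold $n_0$ is very large, and we do not know whether completeness holds for every $n$. Our proof also needs noise in both directions, because Lemma 3 requires both likelihood ratios to be finite and nonzero. Deletion-only schemes, which are closely related to the reconstruction conjectures, are not settled here.
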